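\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Exact nonparametric Bayesian inference under strictly feasible overlapping marginal and moment constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Rao constructed a Gaussian process prior on densities with one prescribed marginal, and gave exact algorithms for it. They left open the treatment of several marginals, of constraints on means, and of contraction rates. We treat these questions for any finite family of marginals, which may overlap and form cycles, together with finitely many moments of bounded functions. We assume strict feasibility with a known bound $\beta$: the constraints, also with the moments shifted by $\pm1/\beta$, are met by densities between $1/\beta$ and $\beta$ relative to a product measure. No such density has to be known. Our prior satisfies all constraints exactly. It can be simulated exactly from an expected number of point evaluations that is polynomial in $\beta$ and independent of the sample spaces, and it has an exact data augmentation sampler. On a cube, for true densities bounded away from zero and infinity, the posterior adapts at the classical H\"older rate up to logarithms, and only the part of the density left free by the marginals has to be smooth. Conversely, exact simulation from bounded marginals is possible without a known lower bound on a joint density if and only if the family is acyclic. For pairwise marginals that are bounded and remain compatible after a small multiple of the product measure is subtracted, the optimal cost of exact simulation is polynomially equivalent to the bound in the graph removal lemma.
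\end{abstract}

\section{Introduction}

A statistician who models a joint density nonparametrically often knows some of its marginals. Tang and Rao \cite{tang} showed how to use one known marginal. They write the density as $p_A(x_A)\,p(x_{A^c}\mid x_A)$ and put a transformed Gaussian process (GP) prior on the second factor. The constraint then holds by construction, and both prior simulation and Markov chain Monte Carlo (MCMC) need only finitely many values of the GP. Their paper closes by asking about several marginal constraints, constraints on functionals such as the mean, and rates of convergence.

As a motivating example, consider a survey that records age, income and hours worked, and suppose that external sources supply the density of each of the three pairs. No factorization accommodates all three. Marginals that agree on their overlaps need not come from a joint law \cite{vorobev}. When they do, iterative proportional fitting integrates at every step and in general meets the constraints only in the limit. So even before a prior is considered, it is unclear whether finitely many evaluations of the three densities suffice to draw one point from \emph{some} law with exactly these marginals.

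We show that they do, and that the whole program of \cite{tang} can be carried out, under a strict feasibility condition with a known bound $\beta$ (Assumption~\ref{as}).

\begin{enumerate}
\item We construct a GP prior that exactly satisfies any finite family of marginal constraints and bounded moment constraints (Theorem~\ref{th:model}). It has an exact simulation algorithm, with expected query cost polynomial in $\beta$, and an exact MCMC algorithm (Theorems~\ref{th:sim} and~\ref{th:mcmc}). Neither computes an integral or is given a feasible density.
\item On a cube, every bounded feasible density is in the Kullback--Leibler (KL) support. If the true density is also bounded away from zero, and is H\"older smooth up to functions of the constrained sets, the posterior contracts at the classical rate up to logarithms (Theorem~\ref{th:rate}).
\item For every cyclic family of marginals, exact simulation is impossible when $\beta$ is finite but unknown, and its worst-case cost is at least of order $\beta$ when it is known. For acyclic families an upper bound on the marginals is enough (Theorem~\ref{th:dich}).
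\item For marginal constraints, a value of $\beta$ follows from an upper bound on the marginals and a one-sided feasibility margin. The resulting cost is governed by the hypergraph removal lemma, with bounds that match up to polynomials when any two constrained sets share at most one coordinate (Theorem~\ref{th:rem}).
\end{enumerate}

The main idea is to solve the constraints on a finite random table whose margins are unbiased for the prescribed ones. With small probability the table has no positive solution. Discarding such tables would bias the marginals, so we keep them and give them a \emph{signed} solution. The average over all tables is then positive and satisfies the constraints exactly, and a Bernoulli factory turns it into an acceptance probability.

\section{Related work}

Schifeling and Reiter \cite{schifeling} impose marginal information approximately by adding synthetic records, and Si and Zhou \cite{si} use several known margins for categorical survey data. Kessler, Hoff and Dunson \cite{kessler} prescribe the prior law of a finite-dimensional functional, but their sampler needs an estimate of an intractable density. The closest work is \cite{tang}, which builds on the GP density sampler of \cite{adams} and the augmentation scheme of \cite{rao}. From these papers we take the ideas of revealing the GP only where an algorithm asks for it, and of augmenting the data by the history of that algorithm. Projecting a GP onto a constraint set appears in \cite{lin}, and Bernoulli factories are used within MCMC in \cite{goncalves}.

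For disjoint marginals the product law is always feasible. Minimum information models \cite{sei} then provide flexible couplings, through adjusting functions that rarely have a closed form. Also for disjoint marginals, averaging couplings of random minibatches preserves the marginals exactly \cite{fatras}. Our random tables extend that observation to overlapping constraints, where a minibatch can be infeasible. For general linear constraints, convergence of iterative fitting is studied in \cite{eckstein}.

Vorob'ev \cite{vorobev} showed that consistent marginals always extend to a joint law exactly when the family is acyclic. Gladkov, Kolesnikov and Zimin \cite{gkz} construct signed extensions, and call marginals \emph{reducible} when they have an extension bounded above and below by multiples of a product measure. This is our assumption when there are no moment constraints.

Bernoulli factories originate with Keane and O'Brien \cite{keane}, and we use the linear factory of Huber \cite{huber}. Factories that produce a vertex of a fixed finite-dimensional polytope with a prescribed mean are studied in \cite{niazadeh,paesleme}. Our constraints are infinite-dimensional, and our cost does not depend on the sample spaces. The proof of Theorem~\ref{th:dich} transfers to marginal densities the boundary obstructions known for coins \cite{keane,huber,niazadeh}. The first step towards Theorem~\ref{th:rem} is a fractional packing argument in the spirit of Haxell and R\"odl \cite{haxell}. We know of no earlier exact sampler for general overlapping marginals on continuous spaces, with or without a prior.

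\section{Problem statement and proposed approach}

Let $\cX=\cX_1\times\dots\times\cX_d$ be a product of standard Borel spaces, and let $\mu=\bigotimes_j\mu_j$ be a product of probability measures from which we can sample. All densities are relative to $\mu$ or its marginals. For $A\subseteq[d]=\{1,\dots,d\}$, write $f_A(x_A)=\int f\,d\mu_{A^c}$.

We are given a nonempty family $\cM$ of subsets of $[d]$, a density $p_A$ for each $A\in\cM$, a measurable function $g:\cX\to[-1,1]^r$ and a vector $t\in\R^r$. The feasible densities are
\[
\cF=\Big\{f\ge0:\ f_A=p_A\text{ a.e. for all }A\in\cM,\quad \int gf\,d\mu=t\Big\}.
\]
The cases $r=0$ (no moments) and $\cM=\{\emptyset\}$ (only moments) are allowed.

\begin{assumption}\label{as}
A number $\beta\ge1$ is known such that, for every $s\in\{-1,1\}^r$, some density $f^s$ with $1/\beta\le f^s\le\beta$ has marginals $p_A$ and moments $\int gf^s\,d\mu=t+s/\beta$.
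\end{assumption}

For $r=0$ this asks for one feasible density between $1/\beta$ and $\beta$. If in addition the sets in $\cM$ are disjoint, it always holds with $\beta=1$: treat each set as one coordinate and use its marginal as the reference measure. The assumption implies $|t|_\infty\le1$ and $p_A\le\beta$ a.e., and we truncate $p_A$ so that $p_A\le\beta$ everywhere.

As in the family constraints of \cite{tang}, $p_A$ and $t$ may depend measurably on a parameter $\phi$ with prior $p_\phi$, provided that Assumption~\ref{as} holds for all $\phi$ with the same $\mu$ and $\beta$. We usually suppress $\phi$.

A \emph{query} is a draw from some $\mu_j$, or an evaluation of some $p_A$, of $g$ or of the GP at one point. We measure cost in queries and assume exact real arithmetic. Unless stated otherwise, $C,c>0$ and implied constants depend only on $d$ and $r$.

\subsection{Proposed nonparametric Bayesian model}

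Let $\cA$ be the family of all subsets of members of $\cM$. On any product of $d$ probability spaces, put
\[
Pv=\sum_{B\in\cA}c_Bv_B,\qquad c_B=\sum_{A\in\cA,\,A\supseteq B}(-1)^{|A\setminus B|}.
\]
This is the sum of the Hoeffding components of $v$ indexed by $\cA$. Hence
\begin{equation}\label{eq:P}
(Pv)_A=v_A\quad(A\in\cA),\qquad \sum_B|c_B|\le3^d .
\end{equation}
For each $B\in\cA$ fix a set $A(B)\in\cM$ containing $B$, and define
\[
u(x,z)=\sum_{B\in\cA}c_B\,p_{A(B)}\big(x_B,z_{A(B)\setminus B}\big),\qquad x,z\in\cX .
\]
If $f$ has marginals $p_A$, then $\int u(\cdot,z)\,\mu(dz)=Pf$ a.e. Thus $u$ is an unbiased estimate of a signed function with the right marginals.

\paragraph{Random tables.}
Let $b_0=\lceil C_0\beta\rceil$, where $C_0=C_0(d,r)\ge2\cdot3^d$ is fixed in Lemma~\ref{lm:conc}. For an integer $b\ge b_0$, called the \emph{level}, set
\[
m=b^{12},\qquad \eta=b^{-4}.
\]
A \emph{table} consists of independent draws $\xi_j^\ell\sim\mu_j$ and $z^\ell\sim\mu$, for $j\in[d]$ and $\ell\in[m]$. Its cell $i\in I=[m]^d$ carries the point $\xi^i=(\xi_1^{i_1},\dots,\xi_d^{i_d})$, and we write $\one=(1,\dots,1)\in I$.

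Give $I$ the uniform measure. An array $v\in\R^I$ then has marginals $v_A$, mean $\langle v\rangle$ and norm $\|v\|=\langle v^2\rangle^{1/2}$. Write $f[\xi]$ for the array $(f(\xi^i))_{i\in I}$. Define
\[
U_i=\frac1m\sum_{\ell=1}^m u(\xi^i,z^\ell),\qquad
\cP(t')=\Big\{v\in[1/b,b]^I:\ v_A=U_A\ (A\in\cM),\ \langle g[\xi]v\rangle=t'\Big\}.
\]
Note that $|U_i|\le3^d\beta\le b/2$. The table is \emph{good} if $\cP(t+\eta s)\ne\emptyset$ for every $s\in\{-1,1\}^r$. Let $G$ be the indicator of this event.

On tables that are not good we will use the signed array $U$. Its moment error is $e=t-\langle g[\xi]U\rangle$, with $|e|_\infty\le b$. To cancel this error on average, let $\sigma\in\{-1,1\}^r$ be independent of the table, with independent coordinates and
\begin{equation}\label{eq:sigma}
\E\sigma=\frac{\E[(1-G)e]}{\eta\,\E G}.
\end{equation}
Appendix~\ref{ap:model} shows that the right side lies in $[-1,1]^r$. For measurable $\lambda:\cX\to\R$, set
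\begin{equation}\label{eq:Q}
Q=\begin{cases}\text{the point of $\cP(t+\eta\sigma)$ nearest to $\lambda[\xi]$},&G=1,\\ U,&G=0,\end{cases}
\qquad K_b\lambda(x)=\E\big[Q_\one\mid\xi^\one=x\big].
\end{equation}
The conditioning means that $\xi_j^1$ is set to $x_j$ for each $j$. The law of $\sigma$ does not depend on $x$.

\paragraph{The prior.}
Put $\gamma=12d+27$ and $\omega_\tau(b)=\tau(1-\tau)^{b-b_0}$ for $b\ge b_0$. With independent parameters, the model is
\begin{equation}\label{eq:model}
\phi\sim p_\phi,\quad \lambda\sim\mathcal{GP},\quad \tau\sim\mathrm{Beta}(\gamma+1,1),\qquad
X^1,\dots,X^n\overset{\text{iid}}{\sim}f_{\lambda,\tau}=\sum_{b\ge b_0}\omega_\tau(b)\,K_b\lambda .
\end{equation}
The GP is any jointly measurable one, and it may have random hyperparameters. We denote the prior by $\Pi$.

\begin{theorem}\label{th:model}
Under Assumption~\ref{as}, $K_b\lambda\in\cF$ for every measurable $\lambda$ and every $b\ge b_0$. Moreover $1/(2b)\le K_b\lambda\le b$ outside a null set that does not depend on $\lambda$. In particular $f_{\lambda,\tau}\in\cF$.
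\end{theorem}

When $\phi$ is random, the constrained marginals and moments therefore have exactly the prior law induced by $p_\phi$.

\subsection{Large support and contraction properties}

\begin{theorem}\label{th:rate}
Suppose that Assumption~\ref{as} holds with $\phi$ fixed. Let $\cX_j=[0,1]^{d_j}$ and $D=\sum_jd_j$. Let $\lambda(x)=W(\varrho x)$, where $W$ is the centered GP with covariance $e^{-\|x-x'\|^2}$ and $\varrho^D$ is an independent gamma variable. Let the data be i.i.d.\ from $f_0\in\cF$.
\begin{enumerate}
\item[(a)] If $f_0$ is bounded, it lies in the KL support of $\Pi$.
\item[(b)] Suppose that $f_0$ is bounded away from $0$ and $\infty$, and that $f_0=\lambda_0+\sum_{A\in\cM}h^A(x_A)$, where $\lambda_0\in C^\alpha[0,1]^D$ for some $\alpha>0$ and the $h^A$ are measurable. Then, for some $k=k(\alpha,D)$,
\[
\Pi\big(\|f_{\lambda,\tau}-f_0\|_1>n^{-\alpha/(2\alpha+D)}(\log n)^k\ \big|\ X^1,\dots,X^n\big)\to0
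\]
in probability.
\end{enumerate}
\end{theorem}

Part (a) gives weak consistency by Schwartz's theorem \cite{schwartz}. The rate in (b) is, up to the logarithm, the classical minimax rate for $\alpha$-smooth densities. The prior depends on neither $\alpha$ nor $n$. The marginals, and hence $f_0$ itself, may be discontinuous.

\subsection{Exact prior simulation}

A \emph{$p$-coin} is a Bernoulli variable with mean $p$. We use the following result.

\begin{lemma}[Huber \cite{huber}]\label{lm:huber}
Given $K>1$ and $\varepsilon\in(0,1)$, there is an algorithm that turns independent $p$-coins into a $Kp$-coin whenever $Kp\le1-\varepsilon$. It does not know $p$, and it uses at most $9.5K/\varepsilon$ coins in expectation.
\end{lemma}

Suppose that we can draw independent copies of $Z\in[-H,H]$, where $H\ge1$, and that $\varepsilon\le\E Z\le1-\varepsilon$. An \emph{elementary flip} draws $Z$ and then shows heads with probability
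\begin{equation}\label{eq:flip}
\frac12-\frac{Z}{4H}\in\Big[\frac14,\frac34\Big].
\end{equation}
Applying Lemma~\ref{lm:huber} with $K=2$ and exchanging heads and tails gives an $\E Z/(2H)$-coin. A second application, with $K=2H$, gives an $\E Z$-coin. We call this procedure $\mathrm{Coin}(Z)$. It uses $O(H^2/\varepsilon^2)$ copies of $Z$ in expectation.

\begin{algo}[Sampling from the model \eqref{eq:model}]\label{al:sim}\leavevmode
\begin{description}
\item[$\mathrm{Signs}(b)$.] For each $k\in[r]$, let $Z_\pm=G/4\pm(1-G)e_k/(4\eta)$, computed from a fresh table. Choose a sign uniformly and run $\mathrm{Coin}(Z_\pm)$ for that sign, with $H=b^5$ and $\varepsilon=1/8$. Repeat until heads appears, and let $\sigma_k$ be the last sign chosen.
\item[$\mathrm{Accept}(x,b)$.] Run $\mathrm{Coin}(Q_\one/(2b))$ with $H=1$ and $\varepsilon=1/(4b^2)$. Each copy of $Q_\one$ uses a fresh call of $\mathrm{Signs}(b)$ and a fresh table with $\xi^\one=x$.
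\item[Main loop.] Draw $\phi$, $\tau$ and the GP hyperparameters. For each observation draw $b\sim\omega_\tau$, propose points $x\sim\mu$ until $\mathrm{Accept}(x,b)$ shows heads, and return the last point. Whenever a new value of $\lambda$ is needed, draw it from its Gaussian law given the values already revealed.
\end{description}
\end{algo}

\begin{theorem}\label{th:sim}
Under Assumption~\ref{as}, Algorithm~\ref{al:sim} terminates almost surely and returns an exact sample from \eqref{eq:model}. Whatever the spaces $\cX_j$ and the values of $\lambda$ and $\phi$, it makes at most $C\beta^{\gamma}$ queries per observation in expectation.
\end{theorem}

Besides its queries, each table requires $2^r$ linear feasibility problems and at most one convex quadratic program, all in $m^d$ variables.

\section{Posterior inference}

The likelihood $\prod_if_{\lambda,\tau}(X^i)$ cannot be evaluated, so we augment each observation by a successful execution of $\mathrm{Accept}$. The \emph{record} $\cY$ of an execution consists of its tables, its auxiliary random numbers and the outcomes $y_1,\dots,y_N\in\{0,1\}$ of all its elementary flips, including those inside $\mathrm{Signs}$.

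The pair $(\lambda,\phi)$ affects an execution only through the probabilities \eqref{eq:flip}. Denote these by $a_1,\dots,a_N$, and put
\[
L(\lambda,\phi;\cY)=\prod_{\ell=1}^N\big(2a_\ell(\lambda,\phi)\big)^{y_\ell}\big(2-2a_\ell(\lambda,\phi)\big)^{1-y_\ell}.
\]
Given the record, $L$ is positive and can be computed at any $(\lambda,\phi)$ from finitely many queries.

\begin{algo}[One MCMC iteration]\label{al:mcmc}\leavevmode
\begin{description}
\item[1. Sample $(b_i,\cY^i)$ given $\lambda,\phi,\tau$.] For each $i$, draw $b$ with probability proportional to $b\,\omega_\tau(b)$ and run $\mathrm{Accept}(X^i,b)$. Repeat both until heads appears, and keep the last level and record.
\item[2. Sample $\tau$ given the levels.] Draw $\tau\sim\mathrm{Beta}\big(\gamma+1+n,\ 1+\sum_i(b_i-b_0)\big)$.
\item[3. Update $\lambda,\phi$ given the records.] Apply a Markov kernel whose invariant law is proportional to $\Pi(d\lambda,d\phi)\prod_iL(\lambda,\phi;\cY^i)$. This is a finite-dimensional update of $\phi$, the GP hyperparameters and the values of $\lambda$ on the recorded tables. All other values are discarded, and are drawn from the conditional prior when needed.
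\end{description}
\end{algo}

\begin{theorem}\label{th:mcmc}
Under Assumption~\ref{as}, the following hold for $\mu^n$-almost every dataset. Algorithm~\ref{al:mcmc} leaves the posterior of $(\lambda,\phi,\tau)$ invariant. For every $\lambda,\tau$ and almost every $\phi$, Step 1 makes at most $Cn(\beta+1/\tau)^{\gamma+1}$ queries in expectation. If Step 3 is, with a fixed positive probability, a Metropolis step that proposes from the prior, then the chain converges to the posterior in total variation from almost every starting point.
\end{theorem}

\section{Limits of exact simulation}

We now ask how much of Assumption~\ref{as} is needed. In this section $r=0$. For statements about algorithms we take $\cX_j=[0,1]$ with Lebesgue measure.

A \emph{sampler} for a class of systems $(p_A)_{A\in\cM}$ is a randomized procedure that evaluates the $p_A$ at adaptively chosen points. On every system in the class it must stop almost surely and return a point whose law has the marginals $p_A$. Its \emph{cost} is the supremum over the class of the expected number of evaluations. Drawing one observation from any prior that satisfies the constraints gives a sampler. The lower bounds below therefore apply to every such prior that is simulated from evaluations of the marginals.

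\subsection{The lower bound on the density must be known}

The family $\cM$ is \emph{acyclic} if it can be ordered as $A_1,A_2,\dots$ so that, for $i\ge2$, the set $A_i\cap(A_1\cup\dots\cup A_{i-1})$ lies in a single earlier member. Otherwise it is \emph{cyclic}.

\begin{theorem}\label{th:dich}\leavevmode
\begin{enumerate}
\item[(a)] Let $\cM$ be acyclic and $L\ge1$. The systems with $p_A\le L$ that come from some joint law have a sampler of cost at most $L|\cM|$.
\item[(b)] Let $\cM$ be cyclic. For a constant $L=L(d)$, consider the systems with $1/L\le p_A\le L$ that have a joint density $f$ with $0<\inf f$ and $f\le L$. This class has no sampler, even of infinite cost. For large $\beta$, every sampler for the subclass with $\inf f\ge1/\beta$ has cost at least $c\beta$.
\end{enumerate}
\end{theorem}

For cyclic families, the optimal cost under Assumption~\ref{as} thus lies between $c\beta$ and $C\beta^\gamma$.

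\subsection{The upper bound follows from the marginals}

For $\kappa\ge1$, call a system \emph{$\kappa$-regular} if $p_A\le\kappa$ for all $A\in\cM$ and some probability measure $\pi\ge\mu/\kappa$ has these marginals. The measure $\pi$ may have a singular part. Any bounded marginals of a joint law become regular after mixing with a small amount of $\mu$.

Let the $\cX_j$ be finite with uniform measures. The \emph{join} of sets $E_A\subseteq\cX_A$, $A\in\cM$, is $J=\{x:x_A\in E_A\text{ for all }A\}$. Call $(E_A)$ \emph{$\varepsilon$-far} if the join cannot be emptied by deleting from the $E_A$ subsets whose measures sum to at most $\varepsilon$. For $0<\varepsilon<1$, define
\[
R(\varepsilon)=\sup\big\{1/\mu(J):\ \text{the $\cX_j$ are finite and $(E_A)$ is $\varepsilon$-far}\big\}.
\]
The hypergraph removal lemma of Gowers and of Nagle, R\"odl, Schacht and Skokan states that $R(\varepsilon)<\infty$. See \cite[Corollary 1.14]{tao}; sets of unequal sizes can be padded with one-point coordinates.

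\begin{theorem}\label{th:rem}
Let $T(\kappa)$ be the infimum of the costs of samplers for the $\kappa$-regular systems.
\begin{enumerate}
\item[(a)] There is $\beta=\beta(\cM,\kappa)$ such that every $\kappa$-regular system, on any standard Borel spaces, satisfies Assumption~\ref{as}. In particular $T(\kappa)<\infty$.
\item[(b)] For $\kappa>4|\cM|$, we have $(4T(\kappa)+1)^d\ge\frac12R(4|\cM|/\kappa)$.
\item[(c)] If any two members of $\cM$ share at most one coordinate, then $\beta(\cM,\kappa)$ and $T(\kappa)$ are at most $\big(C\kappa R(\kappa^{-C}/C)\big)^C$.
\end{enumerate}
\end{theorem}

For the three pairs in the introduction, $R$ is the triangle removal bound. It satisfies $R(\varepsilon)\ge\varepsilon^{-c\log(1/\varepsilon)}$ for small $\varepsilon$ \cite{ruzsa}. Hence $T(\kappa)\ge\kappa^{c\log\kappa}$ for large $\kappa$, and any upper bound on $T$ gives one for triangle removal.

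\section{Conclusions}

Under strict feasibility with a known bound, overlapping marginals and bounded moments can be imposed exactly on a GP prior, while keeping exact simulation, exact MCMC and adaptive contraction. For cyclic families of marginals, knowledge of the bound cannot be dropped.

These results concern what can be done exactly, and we report no experiments. The exponent $\gamma$ has not been optimized and is too large for practical use, and we have not bounded the mixing time of Algorithm~\ref{al:mcmc}. Assumption~\ref{as} excludes, for example, overlapping correlated Gaussian marginals on unbounded spaces. We also do not know whether Theorem~\ref{th:rem}(c) holds for every family.

\appendix
\section{Exactness of the constraints}\label{ap:model}

\begin{lemma}\label{lm:conc}
If $C_0$ is large enough, the following holds for all $b\ge b_0$. Let $f$ have marginals $p_A$ and satisfy $2/b\le f\le b/2$. Put $v^f=f[\xi]+P(U-f[\xi])$. For almost every $x$, given $\xi^\one=x$, with probability at least $1-2^{-r}b^{-6}$,
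\[
\|v^f-f[\xi]\|_\infty\le\eta,\qquad\Big|\langle g[\xi]v^f\rangle-\int gf\,d\mu\Big|_\infty\le2\eta .
\]
On this event $v^f\in[1/b,b]^I$ and $(v^f)_A=U_A$ for all $A\in\cM$.
\end{lemma}

\begin{proof}
Fix $B\in\cA$ and an index $i_B$. The corresponding entry of $(U-f[\xi])_B$ is the average of $u(\xi^i,z^\ell)-f(\xi^i)$ over $i_{B^c}$ and $\ell$. These terms are bounded by $b$.

Condition on $\xi^\one$ and on the $\xi_j^{i_j}$ with $j\in B$. By \eqref{eq:P}, a term with $i_j\ne1$ for all $j\notin B$ almost surely has conditional mean zero. The other terms form a fraction at most $d/m$. The entry thus has conditional mean at most $db/m$ in absolute value.

At most $(d+1)m$ independent variables remain, and each changes the entry by at most $2b/m$. Put $y=3^{-d}\eta/2$, which exceeds $db/m$ for large $b$. By the bounded differences inequality, the entry exceeds $2y$ in absolute value with probability at most
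\[
2\exp\Big(-\frac{my^2}{2(d+1)b^2}\Big)=2e^{-cb^2}.
\]
The same bound holds for each coordinate of $\langle(gf)[\xi]\rangle-\int gf\,d\mu$. Choose $C_0$ so that $2(2^dm^d+r)e^{-cb^2}\le2^{-r}b^{-6}$ for all $b\ge C_0$. A union bound, \eqref{eq:P} and $|g|_\infty\le1$ give the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:model}]
Apply Lemma~\ref{lm:conc} to the $2^r$ densities $f^s$, and suppose that all the events occur. Let $|t'-t|_\infty\le1/b$. Since $1/\beta-2\eta\ge1/b$, the vector $\langle g[\xi]v^{f^s}\rangle-t'$ lies in the closed orthant with signs $s$. A finite set that meets every closed orthant cannot be strictly separated from $0$, so its convex hull contains $0$. Therefore, for almost every $x$,
\begin{equation}\label{eq:good}
\Pr\big(\cP(t')\ne\emptyset\text{ for all $t'$ with }|t'-t|_\infty\le1/b\ \big|\ \xi^\one=x\big)\ge1-b^{-6}.
\end{equation}
On this event the table is good. Hence each coordinate of \eqref{eq:sigma} is at most $2/b$ in absolute value, and $\sigma$ is well defined. For the same $x$,
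\[
b\ge K_b\lambda(x)\ge(1-b^{-6})/b-b^{-5}/2\ge1/(2b).
\]

Permuting the draws $\xi_j^1,\dots,\xi_j^m$ permutes the entries of $Q$ in the same way, because nearest points are unique. So for every bounded measurable $h$,
\[
\int h\,K_b\lambda\,d\mu=\E[h(\xi^\one)Q_\one]=\E\langle h[\xi]Q\rangle .
\]
Suppose that $h$ depends only on $x_A$, where $A\in\cM$. On every table $Q_A=U_A$, so the right side is $\E\langle h[\xi]U\rangle=\int hp_A\,d\mu_A$. For $h=g$ the right side is
\[
\E[G(t+\eta\sigma)]+\E[(1-G)(t-e)],
\]
which equals $t$ by \eqref{eq:sigma}.
\end{proof}

\section{Support and contraction}

\begin{lemma}\label{lm:approx}
Let $f\in\cF$ be bounded away from $0$ and $\infty$, and let $f=\lambda_0+\sum_{A\in\cM}h^A(x_A)$ with all terms measurable. There is $C_f<\infty$ such that, for all $\lambda$ and $\tau$,
\[
\|f_{\lambda,\tau}-f\|_2\le\|\lambda-\lambda_0\|_2+C_f\tau .
\]
Also $\|f_{\lambda,\tau}-f_{\lambda',\tau'}\|_1\le\|\lambda-\lambda'\|_2+2|\log(\tau/\tau')|$.
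\end{lemma}

\begin{proof}
The event $\{G=1\}$ and the law of $\sigma$ do not involve $\lambda$, and projection onto a convex set is nonexpansive. By Jensen's inequality and the symmetry of the table,
\begin{equation}\label{eq:lip}
\|K_b\lambda-K_b\lambda'\|_2^2\le\E\|(\lambda-\lambda')[\xi]\|^2=\|\lambda-\lambda'\|_2^2 .
\end{equation}
Generating two geometric variables from the same uniform sequence shows that $\sum_b|\omega_\tau(b)-\omega_{\tau'}(b)|\le2|\tau-\tau'|/\max(\tau,\tau')$. The second claim follows.

The arrays $h^A[\xi]$ are orthogonal to all differences of points of $\cP(t+\eta\sigma)$. Hence $K_b\lambda_0=K_bf$. Let $b$ be so large that $2/b\le f\le b/2$. With probability at least $1-2b^{-6}$, both the event of Lemma~\ref{lm:conc} and the event in \eqref{eq:good} occur. In that case put
\[
t^f=\langle g[\xi]v^f\rangle,\qquad\theta=4b\eta,\qquad t'=t+\frac{\eta\sigma-(1-\theta)(t^f-t)}{\theta}.
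\]
Then $|t'-t|_\infty\le3\eta/\theta\le1/b$, so there is $v\in\cP(t')$. The array $(1-\theta)v^f+\theta v$ lies in $\cP(t+\eta\sigma)$ and is within $\eta+\theta b\le5b^{-2}$ of $f[\xi]$. So for $\lambda=f$ we have $\|Q-f[\xi]\|\le5b^{-2}$.

In all other cases $\|Q-f[\xi]\|\le b$. Thus
\[
\|K_bf-f\|_2^2\le\E\|Q-f[\xi]\|^2\le27b^{-4}.
\]
It follows that $C_f=\sum_{b\ge b_0}\|K_bf-f\|_2$ is finite. Since $\omega_\tau(b)\le\tau$, the first claim follows from \eqref{eq:lip}.
\end{proof}

We use two published results. First, for $\lambda_0\in C^\alpha[0,1]^D$, Theorem 3.1 of \cite{vz} gives sequences $\varepsilon_n\le\bar\varepsilon_n$ and sets $B_n\subseteq C[0,1]^D$ such that, for large $n$,
\begin{equation}\label{eq:vz}
\Pi(\|\lambda-\lambda_0\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2},\quad
\Pi(\lambda\notin B_n)\le e^{-4n\varepsilon_n^2},\quad
\log N(\bar\varepsilon_n,B_n,\|\cdot\|_\infty)\le n\bar\varepsilon_n^2 .
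\end{equation}
Here $N$ is the covering number, and each sequence is a constant times $n^{-\alpha/(2\alpha+D)}$ times a power of $\log n$.

Second, let $\tilde\varepsilon_n,\hat\varepsilon_n\to0$ with $n\min(\tilde\varepsilon_n,\hat\varepsilon_n)^2\to\infty$. By Theorem 2.1 of \cite{gv}, the posterior contracts in $L^1$ at rate $\max(\tilde\varepsilon_n,\hat\varepsilon_n)$ under the following two conditions.
\begin{enumerate}
\item[(i)] With prior probability at least $e^{-n\tilde\varepsilon_n^2}$, both $\int f_0\log(f_0/f)$ and $\int f_0\log^2(f_0/f)$ are at most $\tilde\varepsilon_n^2$.
\item[(ii)] Some set of densities has prior probability $1-O(e^{-5n\tilde\varepsilon_n^2})$ and $L^1$ packing number $e^{O(n\hat\varepsilon_n^2)}$ at radius $\hat\varepsilon_n$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
In this proof constants may depend on the fixed densities and on $\beta$. Let $f_1\in\cF$ be bounded, with $c_1=\inf f_1>0$. Let $\delta$ be small, $\tau\in[\delta,2\delta]$ and $f=f_{\lambda,\tau}$. Theorem~\ref{th:model} gives $f\ge\delta/(2b_0)$. Treating the cases $f\ge c_1/2$ and $f<c_1/2$ separately, we obtain the pointwise bounds
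\begin{equation}\label{eq:log}
\Big|\log\frac{f_1}f\Big|\le C\log(1/\delta)\,|f_1-f|,\qquad
f_1\log\frac{f_1}f-f_1+f\le C\log(1/\delta)\,(f_1-f)^2 .
\end{equation}

(a) The average $f_*$ of the $f^s$ belongs to $\cF$. Take $f_1=(1-\theta)f_0+\theta f_*$ with $\theta\in(0,1)$, and choose a smooth $\lambda_1$ with $\|\lambda_1-f_1\|_2\le\delta$. By \eqref{eq:vz}, the event $\{\|\lambda-\lambda_1\|_\infty\le\delta,\ \delta\le\tau\le2\delta\}$ has positive prior probability. On it, Lemma~\ref{lm:approx} gives $\|f-f_1\|_2\le C\delta$, and \eqref{eq:log} gives
\[
\int f_0\log(f_0/f)\,d\mu\le-\log(1-\theta)+C\delta\log(1/\delta).
\]
Choose first $\theta$ and then $\delta$ small.

(b) Take $f_1=f_0$ and $\delta=\varepsilon_n$. The event $\{\|\lambda-\lambda_0\|_\infty\le\delta,\ \delta\le\tau\le2\delta\}$ has prior probability at least $e^{-n\varepsilon_n^2}\varepsilon_n^{\gamma+1}$. By Lemma~\ref{lm:approx} and \eqref{eq:log}, condition (i) holds with $\tilde\varepsilon_n=C\varepsilon_n\log n$.

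Let $n'=\lceil n(\log n)^{3(2\alpha+D)/D}\rceil$, so that $n'\varepsilon_{n'}^2\asymp n\varepsilon_n^2\log^3n$. Consider the densities with $\lambda\in B_{n'}$ and $\tau\ge e^{-n}$. Their complement has prior probability at most $e^{-4n'\varepsilon_{n'}^2}+e^{-n}=O(e^{-5n\tilde\varepsilon_n^2})$. By Lemma~\ref{lm:approx}, the logarithm of their $L^1$ covering number at radius $2\bar\varepsilon_{n'}$ is at most $n'\bar\varepsilon_{n'}^2+O(\log n)$. So (ii) holds with $\hat\varepsilon_n=5(n'/n)^{1/2}\bar\varepsilon_{n'}$. Both $\tilde\varepsilon_n$ and $\hat\varepsilon_n$ have the form claimed.
\end{proof}

\section{Validity and cost of the algorithms}

\begin{proof}[Proof of Theorem~\ref{th:sim}]
Condition on $\lambda$, $\phi$ and $b$. In $\mathrm{Signs}$ we have $|Z_\pm|\le b^5$, and \eqref{eq:good} gives $\E Z_\pm\in[1/8,3/8]$. So $\mathrm{Coin}$ applies, and each sign takes at most eight rounds in expectation. The sign returned has mean
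\[
\frac{\E Z_+-\E Z_-}{\E Z_++\E Z_-}=\frac{\E[(1-G)e_k]}{\eta\,\E G},
\]
as \eqref{eq:sigma} requires.

By Theorem~\ref{th:model}, $K_b\lambda(x)/(2b)\in[1/(4b^2),1/2]$ for almost every $x$. Hence $\mathrm{Accept}(x,b)$ is a $K_b\lambda(x)/(2b)$-coin. The main loop therefore returns a draw from $K_b\lambda$, after $2b$ proposals in expectation. Revealing the GP sequentially does not change the joint law.

Expected costs of nested calls multiply, by Wald's identity. A table costs $O(m^{d+1})=O(b^{12d+12})$ queries, a copy of $Q_\one$ costs $O(b^{10})$ tables, and $\mathrm{Accept}$ costs $O(b^4)$ copies. So $\mathrm{Accept}$ costs $O(b^{\gamma-1})$ queries and an observation costs $O(b^\gamma)$. Finally, $\E[b^\gamma\mid\tau]\le C(b_0+1/\tau)^\gamma$ and $\E\tau^{-\gamma}=\gamma+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mcmc}]
By Fubini's theorem, almost every dataset has a finite marginal likelihood and satisfies \eqref{eq:good} at every $X^i$, for every $b$ and almost every $\phi$. Fix such a dataset.

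Let $\nu_{x,b}$ be the law of the record of $\mathrm{Accept}(x,b)$ when all elementary flips are fair, restricted to executions that terminate with heads. The order of the steps, the stopping rule and the output are functions of the auxiliary numbers and the flip outcomes alone. So on such records the true law has density $L(\lambda,\phi;\cdot)$ relative to $\nu_{x,b}$, and $\int L\,d\nu_{x,b}=K_b\lambda(x)/(2b)$. Consequently, summing and integrating the $(b_i,\cY^i)$ out of
\[
\Pi(d\lambda,d\phi,d\tau)\prod_{i=1}^n2b_i\,\omega_\tau(b_i)\,L(\lambda,\phi;\cY^i)\,\nu_{X^i,b_i}(d\cY^i)
\]
leaves a multiple of the posterior. Step 1 draws the $(b_i,\cY^i)$ from their conditional law under this measure, by rejection. Step 2 draws $\tau$ from its conditional law, and Step 3 preserves that of $(\lambda,\phi)$. This proves invariance.

Put $\bar b=\sum_bb\,\omega_\tau(b)\le b_0+1/\tau$. A trial in Step 1 succeeds with probability $f_{\lambda,\tau}(X^i)/(2\bar b)$. By Theorem~\ref{th:model} and Jensen's inequality, this is at least $1/(4\bar b^2)$. A trial costs $O(\sum_bb^\gamma\omega_\tau(b)/\bar b)$ queries in expectation, and the cost bound follows.

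Since $L>0$, a proposal from the prior is accepted with positive probability. The transition law therefore dominates a measure with a positive density relative to the prior. The chain is thus irreducible and aperiodic, and Theorem 1 of \cite{tierney} gives convergence from almost every starting point.
\end{proof}

\section{Proof of Theorem~\ref{th:dich}}

(a) Let $S_i=A_i\cap(A_1\cup\dots\cup A_{i-1})$. Given $X_{S_i}$, propose the coordinates in $A_i\setminus S_i$ from $\mu$ and accept with probability $p_{A_i}/L$. By induction $X_{S_i}$ has density $p_{S_i}$, so $X_{A_i}$ has density $p_{A_i}$. The expected number of proposals is $\E[L/p_{S_i}(X_{S_i})]\le L$. Coordinates in no member of $\cM$ are drawn from $\mu$.

(b) A family is acyclic if and only if it is conformal and its graph of covered pairs is chordal \cite{beeri}. Take a minimal clique lying in no member, or a chordless cycle. After relabeling, this gives $S=[k]$ with $k\ge3$, such that the maximal sets among the $A\cap S$ are either all subsets of $S$ of size $k-1$, or the edges of a cycle through $S$.

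\paragraph{A finite construction.}
We find a set $F\subset\{-1,1\}^S$ and functions $\Phi,\psi,\chi$ on $\{-1,1\}^S$ with the following properties. Marginals on $A$ mean marginals on $A\cap S$ under the uniform measure.
\begin{enumerate}
\item[(1)] The uniform density $\rho$ on the complement of $F$ has $\rho_A>0$ for all $A\in\cM$.
\item[(2)] $\Phi$ is a sum of functions of $y_{A\cap S}$, $A\in\cM$. It takes values in $[0,1]$ and is positive exactly on $F\neq\emptyset$.
\item[(3)] $\psi=\chi=1$ on $F$. For $A\in\cM$, we have $\psi_A=0$ if $1\notin A$, and $\chi_A=0$ if $1\in A$.
\end{enumerate}

In the first case, take
\[
F=\{(1,\dots,1),\ (-1,-1,-1,1,\dots,1)\},\quad\Phi=1_F,\quad\psi=y_1y_2,\quad\chi=y_2\cdots y_k .
\]
The two points of $F$ are not adjacent in the cube, which gives (1). The function $\Phi$ is orthogonal to $y_1\cdots y_k$, which gives (2). Property (3) is immediate.

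In the second case, prescribe signs on the $k$ edges whose product is $-1$. Say that $y$ \emph{violates} the edge $\{i,j\}$ if $y_iy_j$ differs from its sign. The number $V(y)$ of violated edges is odd. Take $F=\{V\ge3\}$ and $\Phi=(V-1)/k$. Then (2) holds. Each edge is the only violated edge at exactly two points $\pm y$, and this gives (1).

For (3), single out an edge $\mathsf e_0$ and define a function as follows. It equals $1$ on $F$. For each edge $\mathsf e\ne\mathsf e_0$, choose its common value at the two points violating only $\mathsf e$ so that its sum over all points violating $\mathsf e$ is zero. Choose its common value at the two remaining points so that its total sum is zero. This function is even in $y$, so its marginal on every edge other than $\mathsf e_0$ vanishes. An edge $\mathsf e_0$ containing $1$ gives $\psi$, and one not containing $1$ gives $\chi$.

\paragraph{The systems.}
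Identify each $x_j\in[0,1]$ with a pair $(y_j,w_j)\in\{-1,1\}\times[0,1]$ of independent uniform variables. Let $h:[0,1]\to\{-1,1\}$ have mean $\theta>0$, and put
\[
f=\rho(y)+\varepsilon\big\{h(w_1)\psi(y)-(h(w_1)-\theta)\chi(y)\big\},
\]
where $\varepsilon>0$ is a small constant. By (3), the marginals are
\[
p_A=\rho_A+\varepsilon h(w_1)\psi_A\quad(1\in A),\qquad p_A=\rho_A\quad(1\notin A).
\]
On $F$ we have $f=\varepsilon\theta$, and elsewhere $f\ge1/2$. So, for a suitable $L$, all these systems are in the class. An evaluation reveals at most one value of $h$, and does not otherwise depend on $\theta$. By (2), the output $X$ of any sampler satisfies
\begin{equation}\label{eq:Phi}
\E\Phi(X)=\int\Phi f\,d\mu=c_0\theta,\qquad c_0=\varepsilon\int\Phi\,d\mu>0 .
\end{equation}
Below, a \emph{random} $h$ is uniform among the sign functions with the stated mean that are constant on each of $N$ equal intervals.

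\paragraph{Nonexistence.}
Run a sampler with $h\equiv1$. It stops almost surely, so for some $\ell$ the runs with at most $\ell$ evaluations contribute at least $c_0/2$ to \eqref{eq:Phi}. Now use the same internal randomness and a random $h$ with $N$ odd and mean $1/N$. For large $N$, any $\ell$ given points all have $h=1$ with probability at least $3^{-\ell}$, and then the run is unchanged. So $c_0/N\ge3^{-\ell}c_0/2$ for all large odd $N$, which is false.

\paragraph{The cost.}
Let $T<\infty$ be the cost and $\theta=1/\lfloor\varepsilon\beta\rfloor$. Compare a random $h$ of mean $\theta$ with one of mean $2\theta$, where $N$ is a multiple of $2/\theta$. All these systems are in the subclass. Stop the sampler after $\ell$ evaluations. Output a $\Phi(X)$-coin if it has finished, and $0$ otherwise. By \eqref{eq:Phi} and Markov's inequality, the means of this bit in the two experiments are within $T/\ell$ of $c_0\theta$ and $2c_0\theta$.

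Let $N\to\infty$ with $\ell$ fixed. The KL divergence between the two conditional laws of a newly revealed sign is at most $C\theta^2+o(1)$, uniformly in the past. By the chain rule, the divergence between the laws of the bits is at most $T(C\theta^2+o(1))$. Letting $\ell\to\infty$ afterwards gives
\[
c\theta\le\mathrm{KL}\big(\mathrm{Ber}(c_0\theta)\,\|\,\mathrm{Ber}(2c_0\theta)\big)\le CT\theta^2 .
\]
Hence $T\ge c\beta$.\qed

\section{Proof of Theorem~\ref{th:rem}}

In the next three lemmas the $\cX_j$ are finite with uniform measures, $\E$ is the average over $\cX$, and $a=|\cA|$. The function $\pi\ge0$ satisfies $\pi_A\le1$ for all $A\in\cA$. In particular $\E\pi\le1$.

\begin{lemma}\label{lm:pack}
Let $\zeta\in(0,1)$, $k=\lceil2a/\zeta\rceil$ and $M_0(\zeta)=2kR(k^{-a-1})$. There is $q$ with $0\le q\le M_0(\zeta)$, $q_A\le\pi_A$ for all $A\in\cA$, and $\E q\ge\E\pi-\zeta$.
\end{lemma}

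\begin{proof}
It suffices to impose $q_A\le\pi_A$ for $A\in\cM$. By linear programming duality, the largest $\E q$ is the minimum of $\E[\pi Y]+M_0\E(1-Y)_+$ over $Y=\sum_{A\in\cM}y^A(x_A)$ with $y^A\ge0$. We may assume that $M_0\E(1-Y)_+<1$.

Round each $y^A$ up to a multiple of $1/k$. At most $k^a$ tuples of rounded values have sum less than $1$. On the join of the level sets for one such tuple we have $Y\le1-1/k$, so this join has measure at most $k/M_0<1/R(k^{-a-1})$. It can therefore be emptied by deletions of total measure at most $k^{-a-1}$.

Since $\pi_A\le1$, the cylinders over all deleted sets together have $\pi$-mass at most $1/k$. Outside them the rounded values sum to at least $1$, so $Y\ge1-a/k$. Hence $\E[\pi Y]\ge(1-a/k)(\E\pi-1/k)\ge\E\pi-\zeta$.
\end{proof}

This approximates the marginals in $L^1$. Exact correction needs approximation at every point.

\begin{lemma}\label{lm:sup}
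For $\varepsilon\in(0,1)$ there is $M=M(\cA,\varepsilon)$ such that, for every $\pi$, some $q$ with $0\le q\le M$ has $\|q_A-\pi_A\|_\infty\le\varepsilon$ for all $A\in\cA$.
\end{lemma}

\begin{proof}
By separation of compact convex sets, the claim is equivalent to
\begin{equation}\label{eq:dual}
\E[\pi F]\le M\,\E F_++\varepsilon\sum_{A\in\cA}\E|f^A|\qquad\text{for all }F=\sum_{A\in\cA}f^A(x_A).
\end{equation}
We use induction on $d$, the case $d=0$ being trivial. For nonempty $S\in\cA$, the family $\{A\setminus S:S\subseteq A\in\cA\}$ lives on fewer coordinates. Choose $M'\ge1$ so that \eqref{eq:dual} holds for all these families, with $\varepsilon/(4a)$ in place of $\varepsilon$. Put $\delta=\varepsilon/(8a^3M')$, and normalize so that $\sum_A\E|f^A|=1$.

\emph{Choosing a threshold.} For $S\in\cA$, let $N^S=\sum_{A\supseteq S}\E(|f^A|\mid x_S)$, so that $\E N^S\le1$. The intervals $(\delta^{-2i},\delta^{-2i-2}]$ with $0\le i<\lceil a/\delta\rceil$ are disjoint. So for one of them, with $K=\delta^{-2i-1}$,
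\begin{equation}\label{eq:gap}
\sum_{S\in\cA}\E\big[N^S;\ \delta K<N^S\le K/\delta\big]\le\delta .
\end{equation}
The number $K$ is bounded in terms of $\cA$ and $\varepsilon$. Let $B_S=\{N^S>K\}$, so that $B_\emptyset$ is empty. Markov's inequality and \eqref{eq:gap} give $K\mu(B_S)\le2\delta$.

\emph{Removing the sets $B_S$.} Go through the nonempty $S\in\cA$ in order of nondecreasing size. At step $S$, replace $f^A$ by zero on $B_S$ for every $A\supseteq S$. The functions $N^S$ and the sets $B_S$ are not updated.

Just before step $S$, let $F'$ be the sum of the current $f^A$ with $A\supseteq S$, and let $F''$ be the sum of the others. If $A\not\supseteq S$, then $S'=A\cap S$ is empty or has already been treated. By independence of the coordinates, the current $f^A$ satisfies
\[
\E(|f^A|\mid x_S)=\E(|f^A|\mid x_{S'})\le N^{S'}1\{N^{S'}\le K\}.
\]
With \eqref{eq:gap}, this gives $\E[1_{B_S}|F''|]\le a(\delta K\mu(B_S)+\delta)\le2a\delta$.

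After the step, the total sum equals $F''$ on $B_S$ and is unchanged elsewhere. So each step raises the mean of its positive part by at most $2a\delta$. It follows that at every step $\E[1_{B_S}F'_+]\le\E F_++2a^2\delta$. Apply the induction hypothesis to $\pi(x_S,\cdot)$ and $F'(x_S,\cdot)$ for each $x_S\in B_S$, and average. This gives
\[
\E[\pi1_{B_S}F']\le M'(\E F_++2a^2\delta)+\varepsilon/(4a).
\]
Summing over the steps, the final sum $F^\circ$ satisfies
\begin{equation}\label{eq:first}
\E[\pi(F-F^\circ)]\le aM'\,\E F_++\varepsilon/2 .
\end{equation}

\emph{The bounded remainder.} Each term of $F^\circ$ is bounded by $K$, because $|f^A|\le N^A$. Let $\Omega$ be the complement of $\bigcup_SB_S$, on which $F^\circ=F$. Since $\pi_S\le1$,
\[
\E[\pi1_{\Omega^c}F^\circ]\le aK\sum_S\mu(B_S)\le2a^2\delta\le\varepsilon/4 .
\]
Apply Lemma~\ref{lm:pack} to $\pi1_\Omega$ with $\zeta=\varepsilon/(4aK)$. The resulting $q$ vanishes off $\Omega$, because $q_S\le(\pi1_\Omega)_S=0$ on $B_S$. Hence
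\[
\E[\pi1_\Omega F^\circ]\le\E[qF]+aK\zeta\le M_0(\zeta)\,\E F_++\varepsilon/4 .
\]
Adding the last two bounds to \eqref{eq:first} proves \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lm:lin}
If any two members of $\cM$ share at most one coordinate, then Lemma~\ref{lm:sup} holds with $M\le C\varepsilon^{-C}R(\varepsilon^C/C)$.
\end{lemma}

\begin{proof}
Let $\theta=c\varepsilon$, and take $q$ from Lemma~\ref{lm:pack} with $\zeta=\theta^{d+3}$. For $j$ in some member of $\cM$, call the value $x_j$ \emph{bad} if $\pi_j(x_j)-q_j(x_j)>\theta$. The bad values of each coordinate have measure at most $\theta^{d+2}$.

Transport $q$ by replacing every bad coordinate, independently, by a uniform value that is not bad. The resulting function $q'$ is at most $2M_0(\zeta)$. For $A\in\cA$, the marginal $q'_A$ vanishes if $x_A$ has a bad coordinate, and otherwise $q_A\le q'_A\le q_A+O(\theta)$.

Next define
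\[
w^j(x)=1\{x_j\text{ is bad}\}\,\pi_j(x_j)\prod_{A\in\cM,\,A\ni j}\frac{\pi_A(x_A)\,1\{x_{A\setminus\{j\}}\text{ has no bad coordinate}\}}{\pi_j(x_j)} .
\]
The sets $A\setminus\{j\}$ in the product are disjoint, so there are at most $d$ factors. At bad values $\pi_j>\theta$. Hence $w^j\le\theta^{-d}$, and each factor has average between $1-O(\theta)$ and $1$ over $x_{A\setminus\{j\}}$. This has three consequences, for $A\in\cM$.
\begin{itemize}
\item If $j\in A$, then $(w^j)_A\le\pi_A$, and $(w^j)_A$ vanishes unless $j$ is the only bad coordinate of $x_A$.
\item If $j\notin A$, then $(w^j)_A\le\theta^{-d}\theta^{d+2}\le\theta$.
\item At bad values, $(w^j)_j\ge\pi_j-O(\theta)$.
\end{itemize}
So $w=q'+\sum_jw^j$ satisfies $w_A\le\pi_A+O(\theta)$ and $w_j\ge\pi_j-O(\theta)$ everywhere, for $j\in A\in\cM$.

Put $e^A=(\pi_A-w_A)_+$. These two bounds give $(e^A)_j=O(\theta)$ for $j\in A$. Any other $A'\in\cM$ meets $A$ in at most one coordinate, so $(e^A)_{A'}=O(\theta)$. Thus $w+\sum_{A\in\cM}e^A$ has all its marginals within $O(\theta)$ of those of $\pi$. It is nonnegative and at most $2M_0(\zeta)+d\theta^{-d}+a$.
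\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rem}]
(a) and (c). First let the spaces be finite and uniform, and let $\pi\ge1/\kappa$ be a density with marginals $p_A\le\kappa$. Put $\pi'=\pi-1/\kappa$. Apply Lemma~\ref{lm:sup} to $\pi'/\kappa$ with $\varepsilon=1/(2\cdot3^d\kappa^2)$, and call the result $q$. By \eqref{eq:P}, the function
\[
f=1/\kappa+\kappa q+P(\pi'-\kappa q)
\]
has marginals $p_A$, and its last term is at most $1/(2\kappa)$ in absolute value. Hence $1/(2\kappa)\le f\le\kappa M+2$.

On $[0,1]^d$, apply this to the masses that $\pi$ gives to the dyadic cubes of each side length. A weak-$*$ limit point in $L^\infty$ satisfies the same bounds. It has the right marginals on all dyadic boxes, and hence on all Borel sets.

In general, $\cX_j\times[0,1]$ with the measure $\mu_j\otimes\mathrm{Leb}$ is Borel isomorphic to $[0,1]$ with Lebesgue measure. Extend $\pi$ by independent uniform coordinates, solve the problem there, and integrate these coordinates out. This gives Assumption~\ref{as} with $\beta=\max(2\kappa,\kappa M+2)$. Theorem~\ref{th:sim} with $\lambda\equiv0$ now gives (a), and Lemma~\ref{lm:lin} gives (c).

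(b) Put $k=|\cM|$ and $\varepsilon=4k/\kappa$. Let $(E_A)$ be $\varepsilon$-far, with join $J$. If $y^A\ge0$ and $\sum_Ay^A\ge1$ on $J$, then deleting the sets $\{y^A\ge1/k\}$ empties the join. So $\sum_A\E y^A>\varepsilon/k$. By linear programming duality and normalization, some probability density $\pi$ supported on $J$ has $\pi_A\le k/\varepsilon$ for all $A\in\cM$.

The marginals of $(1-\frac1{4k})\pi+\frac1{4k}$ are $\kappa$-regular. Every law with these marginals gives each event $\{x_A\notin E_A\}$ probability at most $1/(4k)$, and so gives $J$ probability at least $3/4$.

For each $j$, split $[0,1]$ into equal intervals and label them by an independent uniform permutation of the $j$th finite space. This gives a random $\kappa$-regular system on $[0,1]^d$. A sampler of cost $T$ makes more than $4T$ evaluations with probability at most $1/4$. Otherwise it touches at most $4T+1$ intervals in each coordinate, counting its output.

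The labels can equivalently be generated by drawing a uniform ordering of each finite space in advance, and giving its $i$th element to the $i$th interval touched. For any fixed positions $(i_1,\dots,i_d)$ in these orderings, the tuple of labels is uniform. A union bound now gives
\[
\tfrac34\le\tfrac14+(4T+1)^d\mu(J).
\]
Taking the supremum of $1/\mu(J)$ over all $\varepsilon$-far systems completes the proof.
\end{proof}

\end{document}
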